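# A Square-Root Law for Inverting a Matrix-Vector Product with Deep ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep rectified linear unit (ReLU) feedforward neural networks (FNNs) can approximate a product $Wx$ when both factors are inputs. A receiver needs the opposite operation, which recovers $x$ from $W$ and $y=Wx$. How many neurons does this require, and is it more than the product requires? Let $L=\log(1/\varepsilon)$. For well-conditioned $n\times n$ systems and $L\ge C\log^2 n$, we prove that the smallest ReLU FNN with $L^p$ error $\varepsilon$, $p<\infty$, has size

$$(n^2\sqrt L+nL)\,L^{o(1)}.$$

The lower bound loses only a constant factor and allows arbitrary depth, skip connections, and real weights. Counting affine pieces can give at most $O(nL)$ for this problem. In the uniform norm, we show that $N$ neurons always leave an error of at least $2^{-C(1+N/n^2)^2}$. The product itself needs size only $(n^2+nL)L^{o(1)}$. Thus, at $\varepsilon=2^{-n}$, multiplying takes at most $n^{2+o(1)}$ neurons, whereas undoing the multiplication takes $n^{5/2+o(1)}$.

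## I. Introduction

### A. Related Works

Yarotsky [2] showed that a ReLU FNN of size $O(L)$ multiplies two bounded numbers to accuracy $\varepsilon=2^{-L}$. Getu [1] combined such networks to approximate $(W,x)\mapsto Wx$, for $W\in\mathbb R^{m\times n}$, with width $12mn$ and depth $O(L+\log n)$. That paper also treats Sobolev norms, and it names the inference of $x$ from a received signal as one of its motivating problems.

Several upper bounds are known for the inference problem. For bounded condition number and $L\ge\log n$, Kutyniok et al. [3] invert an $n\times n$ matrix with $n^3L^{2+o(1)}$ weights. Romera and Bárcena-Petisco [4] reduce this to $n^{\log 7}L^{1+o(1)}$ and ask for the optimal size. Dörich, Maier, and Ullmer [5] study the solution map $(W,y)\mapsto W^{-1}y$ directly. Their bound for dense positive definite matrices is $O(n^2L^2)$.

The standard lower bound for an individual smooth function compares the at most $2^N$ affine pieces of an $N$-neuron network with the number of pieces that the function needs [2], [6], [7]. Dimension-counting arguments give larger bounds for function classes [2], but do not identify a hard function. Bounds that are superlinear in the input dimension are known under depth restrictions, for example for the maximum function [8].

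### B. Motivation and Context

These methods do not distinguish a solver from a product. Both maps have about $n^2$ inputs, and $2^{O(nL)}$ convex pieces suffice for the solver (Proposition 1). Query lower bounds in linear algebra [9], [10] do not settle the question either, because $n^2$ exact queries reveal the whole matrix. We need an argument that remains effective after a network has read its input many times.

Our argument divides the neurons into blocks and limits the progress made in each block. This pattern comes from time-space and memory-query lower bounds [11]–[14], and its worst-case version is a resisting-oracle argument in the sense of [15]. The new ingredient is a geometric measure of progress, namely a width of the set of residuals in an activation cell.

Our constructions use iterative refinement [16], bit extraction and gating [7], [17], the packing of integer vectors into single numbers [18], and a median of shifted approximations [19]. The mixing of rows in Proposition 4 was suggested by interference alignment [20].

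### C. Contributions

1. We prove that solving a well-conditioned system takes $\Omega(n^2\sqrt L+nL)$ neurons when $L\ge C\log^2n$, even if the network may fail on half of the inputs. To our knowledge, this is the first lower bound for an explicit smooth map at unrestricted depth that exceeds both the dimension and the piece-counting bound by a polynomial factor.
2. We match this bound up to a factor $L^{o(1)}$. In the uniform norm, we also prove the $n^2\sqrt L$ lower bound for every $L$ above an absolute constant.
3. We approximate the product with a size in which dimension and precision essentially add. This gives an unconditional separation between the product and its inverse.

Sec. II collects the tools and Sec. III poses the problem. The results are stated in Sec. IV and discussed in Secs. V and VI. The appendices contain the proofs.

*Notation:* Logarithms have base two, $0<\varepsilon<1/2$, and $L=\log(1/\varepsilon)$. The letters $c,C$ and all implicit constants are positive and absolute. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Subspaces are linear. For a set $K$ of matrices, $Ku=\{Eu:E\in K\}$. Finally, $\rho(a)=\max(a,0)$, and $\chi$ is the indicator function of $[0,\infty)$.

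## II. Preliminaries

### A. The Mathematics of FNNs

**Definition 1.** An FNN $\Phi$ with input $z\in\mathbb R^d$ has hidden neurons

$$h_j=\sigma_j\big(A_j(z,h_1,\dots,h_{j-1})\big),\qquad j=1,\dots,N,$$

where each $A_j$ is affine. Its output is an affine function of $(z,h_1,\dots,h_N)$. It is a *ReLU FNN* if every $\sigma_j=\rho$, and a *ReLU-step FNN* if every $\sigma_j\in\{\rho,\chi\}$. Its *size* is $N$ plus the number of nonzero weights and biases.

The layered networks of [1] are a special case. A *$j$-cell* is a nonempty set obtained by prescribing, for each $i\le j$, whether the pre-activation of $h_i$ is negative.

**Lemma 1.** In a ReLU-step FNN, the $j$-cells are convex, there are at most $2^j$ of them, and $h_1,\dots,h_j$ are affine on each. Moreover, for each $j$-cell $P$ and each $j'\in\{j,\dots,N\}$, there is a linear map $\pi$ of rank at most $j'-j$ with the following property: if $z,z'\in P$ and $\pi(z-z')=0$, then $z$ and $z'$ lie in the same $j'$-cell.

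We describe our constructions as programs.

**Definition 2.** A *program* is a fixed sequence of operations on real inputs and earlier results. Each operation is an affine combination of two values with constant coefficients, a *test* $\chi(a)$, or the product of a value with the result of a test.

**Lemma 2.** On a bounded set of inputs, the following hold.

1. A program of length $s$ is computed by a ReLU-step FNN of size $O(s)$.
2. For each $\eta>0$, a ReLU FNN of size $O(s)$ agrees with the program at every input for which no test has its argument in $(-\eta,0)$.
3. If $0\le a<2^b$, then $O(b)$ operations compute $\lfloor a\rfloor$, its binary digits, and its product with any one other value. All the test arguments are congruent to $a$ modulo $1$.

Signed numbers are handled in item 3 by adding a constant integer offset.

### B. Widths and Convex Sets

**Definition 3.** The Kolmogorov $k$-width of a bounded set $A$ is

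$$\operatorname{wd}_k(A)=\inf_{\dim S\le k}\ \sup_{u\in A}\operatorname{dist}(u,S),\qquad \operatorname{wd}_k(\varnothing)=0.$$

The next lemma says that a random point of a convex set is rarely near its boundary. It also says that a rational function is rarely small where its derivative is large.

**Lemma 3.** Let $P\subset\mathbb R^d$ be bounded and convex with positive volume. Put $K=\overline P-\overline P$, and let $z$ be uniform on $P$.

1. For $\eta>0$, we have $\Pr(z+\eta K\not\subset P)\le 2d^3\eta$.
2. Let $g$ have $s$ components, each a quotient of polynomials of degree at most $q$ whose denominator has no zero on $\overline P$. For $a,b>0$,

$$\Pr\Big(\|g(z)\|\le a,\ \ \max_{v\in K}\|Dg(z)v\|\ge b\Big)\le 2qs^{3/2}d^3\,\frac ab .$$

*Proof of Lemmas 1–3.* See Appendix A.

## III. Matrix-Vector Product Inversion

### A. Problem Motivation

The following heuristic explains the square root. The activation pattern of $\lambda n^2$ neurons holds about $\lambda$ bits per entry of $W$, which is enough to describe a preconditioner accurate to $\lambda$ bits. Computing a new residual $y-W\hat x$ should take about $n^2$ neurons, so the network can afford about $\lambda$ residuals. If each correction gains $\lambda$ bits, the final accuracy is $\lambda^2$ bits. We will show that this strategy can be implemented and that no network substantially improves on it.

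### B. Problem Formulation

Let $n\ge8$ and $d=n(n+1)$. Define

$$\Omega=\big\{Z=[W,y]\in\mathbb R^{n\times(n+1)}:\ \|W-I\|\le\tfrac12,\ \|y\|\le1\big\},\qquad x(Z)=W^{-1}y.$$

On $\Omega$ we have $\|W\|\le3/2$, $\|W^{-1}\|\le2$, and $\|x\|\le2$. The set $\Omega$ is convex, has Frobenius diameter at most $n$, and contains a cube of side $1/n$. Let $\mathbb P$ be its uniform probability measure. The $L^p$ error of $\Phi$ is the $L^p(\mathbb P)$ norm of $\|\Phi(Z)-x(Z)\|$.

We seek the smallest size at which this error is at most $\varepsilon$. An argument that only counts convex affine pieces cannot prove a bound above $O(nL)$, for the following reason.

**Proposition 1.** The set $\Omega$ has a partition into $2^{O(nL)}$ convex sets, on each of which $x(Z)$ is within $\varepsilon$ of a constant.

*Proof.* See Appendix A.

## IV. The Deep Approximation Theory

### A. Error Bounds in Lebesgue Norms

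We begin with the lower bounds.

**Theorem 1.** Let $\Phi$ be a ReLU-step FNN with $N=\lambda n^2$ hidden neurons. If $\mathbb P(\|\Phi(Z)-x(Z)\|\le\varepsilon)\ge1/2$, then

$$L\le C(1+\lambda)(\lambda+\log n)\tag{1}$$

and

$$L\le Cn(\lambda+\log n).\tag{2}$$

*Proof.* See Appendix B.

**Theorem 2.** Every ReLU-step FNN with $N$ hidden neurons satisfies

$$\sup_{Z\in\Omega}\|\Phi(Z)-x(Z)\|\ \ge\ 2^{-C(1+N/n^2)^2}.$$

*Proof.* See Appendix C.

We next give the constructions.

**Theorem 3.** Let $m,n\ge1$ and $b=\lceil\log(n/\varepsilon)\rceil$. There is a ReLU FNN of size at most

$$(mn+nb)\,2^{C\sqrt{\log b}}$$

such that $\|\Phi(W,x)-Wx\|_\infty\le\varepsilon$ for all $W\in[-1,1]^{m\times n}$ and $x\in[-1,1]^n$.

*Proof.* See Appendix D.

**Theorem 4.** Let $L\ge\log^2n$. There is a ReLU-step FNN of size at most

$$(n^2\sqrt L+nL)\,2^{C\sqrt{\log L}}$$

that approximates $x(Z)$ within $\varepsilon$ everywhere on $\Omega$. For every $1\le p<\infty$, there is a ReLU FNN with the same size bound and $L^p$ error at most $\varepsilon$.

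*Proof.* See Appendix E.

Together, these theorems give our main conclusions.

**Corollary 1 (Square-root law).** Let $1\le p<\infty$ and $L\ge C\log^2n$. Among ReLU FNNs that approximate $x(Z)$ with $L^p$ error at most $\varepsilon$, let $N^*$ be the least number of hidden neurons and $M^*$ the least size. Then

$$c\,(n^2\sqrt L+nL)\ \le\ N^*\ \le\ M^*\ \le\ (n^2\sqrt L+nL)\,2^{C\sqrt{\log L}}.$$

For ReLU-step FNNs, the same bounds also hold when $p=\infty$.

**Corollary 2 (Inverting is harder than multiplying).** Consider ReLU FNNs on $\Omega$.

1. At $\varepsilon=2^{-n}$, the map $[W,y]\mapsto Wy$ has a uniform approximation of size $n^{2+o(1)}$. The map $[W,y]\mapsto W^{-1}y$ requires $\Omega(n^{5/2})$ neurons, even in $L^1$.
2. At $\varepsilon=1/n$ and in the uniform norm, size $n^2(\log n)^{o(1)}$ suffices for the first map. The second requires $\Omega(n^2\sqrt{\log n})$ neurons.

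*Proof of Corollaries 1 and 2.* See Appendix F.

**Remark 1.** The lower bounds apply in particular to layered networks. The constructions use skip connections, large weights, and exact real arithmetic. They show that the lower bounds are nearly sharp in the model of Definition 1, and we make no claim about their numerical stability. For pure ReLU FNNs, we do not obtain a matching solver in the uniform norm.

### B. Error Bounds in Sobolev Norms

As in [1], the $\mathcal W^{1,\infty}$ norm is the largest essential supremum of the absolute values of the components and their first partial derivatives. In this norm, the savings of Theorems 3 and 4 disappear.

**Proposition 2.** Let a ReLU FNN with $N$ hidden neurons have $\mathcal W^{1,\infty}$ error at most $\varepsilon$.

1. If the target is $Wx$ on $(-D,D)^{m\times n}\times(-D,D)^n$, then $N\ge mn\log(D/\varepsilon)$.
2. If the target is $x(Z)$ on the interior of $\Omega$, then $N\ge n^2\log\big(1/(5n\varepsilon)\big)$.

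*Proof.* See Appendix F.

## V. Applications

*1) Wireless communications and signal processing.* The map $(W,y)\mapsto W^{-1}y$ is the zero-forcing detector of a square multiple-antenna channel. Theorem 2 applies to every real or complex input class that contains $\Omega$. It limits the compression possible in the teacher-student schemes of [1]. However it is trained, a ReLU student that is given the channel and uses $\lambda$ neurons per channel coefficient can guarantee only $O((1+\lambda)^2)$ correct bits.

*2) Network science and graph signal processing.* If $A$ is the weighted adjacency matrix of a directed graph and $\|A\|\le1/2$, then the equilibrium of $x=Ax+y$ is $x([I-A,y])$. Corollary 2 therefore separates one graph shift from the corresponding recursive filter when the graph is part of the input.

## VI. Concluding Remarks and Research Outlook

Up to a factor $L^{o(1)}$, the cost of solving a dense, well-conditioned system is $n^2\sqrt L$ for $C\log^2n\le L\le n^2$, and $nL$ for larger $L$. The first term arises because a short block of neurons depends on only a small number of linear measurements of the input. The number of affine pieces does not record this restriction.

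Three questions remain: whether the factor $2^{C\sqrt{\log L}}$ can be removed, whether pure ReLU FNNs attain the law in the uniform norm, and what replaces the law for sparse matrices.

## Appendix A: Proofs of the Auxiliary Results

### A. Proof of Lemma 1

Suppose that $h_1,\dots,h_j$ are affine on a convex $j$-cell. The next pre-activation is then affine there. Its sign splits the cell into at most two convex sets, on each of which $h_{j+1}$ is affine. The first assertion follows by induction.

On $P$, the pre-activation of $h_i$, for $j<i\le j'$, is an affine function $a_i(z)$ plus a fixed linear combination of $h_{j+1},\dots,h_{i-1}$. Let $\pi$ be the linear part of $(a_{j+1},\dots,a_{j'})$. If $\pi(z-z')=0$, induction on $i$ shows that these pre-activations agree at $z$ and $z'$. ∎

### B. Proof of Lemma 2

Store each value as $a=\rho(a)-\rho(-a)$. All values of the program are bounded in modulus by some $M$. For $\beta\in\{0,1\}$ and $|a|\le M$,

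$$\beta a=\rho\big(a+M(2\beta-1)\big)-M\beta .$$

This proves item 1. For item 2, replace $\chi(a)$ by $\rho(a/\eta+1)-\rho(a/\eta)$, which equals $\chi(a)$ outside $(-\eta,0)$.

For item 3, set $\beta_j=\chi(a-2^j)$ and then $a\leftarrow a-2^j\beta_j$, for $j=b-1,\dots,0$. The $\beta_j$ are the required digits. The product with a value $v$ is $\sum_j2^j(\beta_jv)$. ∎

### C. Proof of Lemma 3

Let $0\ne v\in K$, and let $P'$ be the projection of $\overline P$ onto $v^\perp$. The length of the chords of $\overline P$ parallel to $v$ is a concave function on $P'$ with maximum at least $\|v\|$. Hence $\operatorname{vol}_d(P)\ge\|v\|\operatorname{vol}_{d-1}(P')/d$. By Fubini's theorem, for measurable $A\subset P$,

$$\big|\{t:z'+tv\in A\}\big|\le\tau\ \text{ for all }z'\quad\Longrightarrow\quad\Pr(A)\le d\tau.\tag{3}$$

Choose $v_1,\dots,v_d\in K$ to maximize the absolute determinant. By Cramer's rule, every $v\in K$ equals $\sum_i\alpha_iv_i$ with all $|\alpha_i|\le1$.

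By (3), each of the $2d$ events $z\pm d\eta v_i\notin P$ has probability at most $d^2\eta$. If none occurs, convexity gives $z+\eta K\subset P$. This proves item 1.

The event in item 2 implies, for some $i$ and $j$, that

$$|g_j(z)|\le a\quad\text{and}\quad|Dg_j(z)v_i|\ge b/(d\sqrt s).$$

On a line in direction $v_i$, the function $g_j$ is either constant or takes each value at most $q$ times. By a change of variables, the parameters that satisfy both inequalities have measure at most $2aq\,d\sqrt s/b$. Apply (3) and sum over the $ds$ pairs $(i,j)$. ∎

### D. Proof of Proposition 1

Fix an ordered $1/4$-net of the unit ball of $\mathbb R^n$, contained in that ball and having at most $9^n$ points. Start with $x_0=0$. Given $x_t$, put $r=(4/3)^t(y-Wx_t)$, let $g$ be the first net point nearest to $r$, and set $x_{t+1}=x_t+(3/4)^tg$.

If $\|r\|\le1$, then $\|r-Wg\|\le\|r-g\|+\|(I-W)g\|\le3/4$. By induction, $\|y-Wx_t\|\le(3/4)^t$, so $t=O(L)$ steps give $\|x-x_t\|\le\varepsilon$. Each of the at most $9^{nt}$ sequences of choices determines $x_t$ and is described by affine inequalities in $Z$. ∎

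## Appendix B: Proof of Theorem 1

Set

$$k=\lfloor n/2\rfloor,\qquad T=\lfloor k(n-k)/2\rfloor,\qquad \operatorname{wd}=\operatorname{wd}_k .$$

Since $n\ge8$, we have $T\ge n$ and $T\ge n^2/9$. Write $u(Z)=(x(Z),-1)\in\mathbb R^{n+1}$, so that $\|u(Z)\|\le3$. Differentiating $Zu(Z)=0$ gives

$$Dx(Z)E=-W^{-1}E\,u(Z),\qquad E\in\mathbb R^{n\times(n+1)}.\tag{4}$$

The following proposition is the central step. On a set of large volume, $T$ fixed measurements can nearly determine the residual $Zu$ only for vectors $u$ that lie near one subspace of dimension $k$.

**Proposition 3.** Let $P\subset\Omega$ be convex with positive volume, and let $\pi$ be linear of rank at most $T$. Put $H=(\overline P-\overline P)\cap\ker\pi$. For every $\delta>0$, the set

$$B=\{u\in\mathbb R^{n+1}:\|u\|\le3,\ \operatorname{wd}(Hu)<\delta\}$$

satisfies $\operatorname{wd}(B)\le\delta\,\big(n^d/\operatorname{vol}P\big)^{1/T}$.

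*Proof.* We may assume that $\omega=\operatorname{wd}(B)>0$. Choose $u_1,\dots,u_k\in B$ whose parallelepiped has at least half the supremum of all such $k$-dimensional volumes. The distance from $u_i$ to the span of the other vectors is at least $\omega/2$. Otherwise, replacing $u_i$ by another element of $B$ would more than double the volume. Hence the dual basis $u_1^*,\dots,u_k^*$ of $U=\operatorname{span}(u_1,\dots,u_k)$ satisfies $\|u_i^*\|\le2/\omega$.

For each $i$, choose a subspace $S_i\subset\mathbb R^n$ of dimension at most $k$ such that every point of $Hu_i$ is within $\delta$ of $S_i$. Consider the matrices $E$ that satisfy

$$E|_{U^\perp}=0,\qquad Eu_i\perp S_i\ \ (1\le i\le k),\qquad \pi E=0 .$$

They form a space of dimension at least $k(n-k)-T\ge T$. Let $V$ be a $T$-dimensional subspace of it.

If $E\in(\overline P-\overline P)\cap V$, then $E\in H$, so $\|Eu_i\|=\operatorname{dist}(Eu_i,S_i)\le\delta$. Therefore

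$$\|E\|_F=\Big\|\sum_i(Eu_i)(u_i^*)^\top\Big\|_F\le\frac{2k\delta}{\omega}\le\frac{n\delta}{\omega}.$$

Every section of $P$ parallel to $V$ thus has diameter at most $n\delta/\omega$. The projection of $P$ onto $V^\perp$ has diameter at most $n$. By Fubini's theorem, $\operatorname{vol}P\le(n\delta/\omega)^Tn^{d-T}$, which is the claim. ∎

### A. Proof of (1)

Let $R=\lceil N/T\rceil\le9\lambda+1$. For $0\le t\le R$, a *stage-$t$ cell* is a nonempty intersection of $\Omega$ with a $\min(tT,N)$-cell. We attach to each such cell a linear map of rank at most $T$. For $t<R$, it is the map of Lemma 1 for the passage to stage $t+1$. For $t=R$, it is the linear part of $\Phi$ on the cell, which has rank at most $n\le T$.

Draw $Z$ from $\mathbb P$ and ignore the finitely many cells of volume zero. Let $P_t$ be the stage-$t$ cell of $Z$ and $\pi_t$ its map. Put

$$K_t=\overline P_t-\overline P_t,\qquad H_t=K_t\cap\ker\pi_t,\qquad u=u(Z).$$

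Conditionally on $P_t$, the point $Z$ is uniform on $P_t$, and the sets $K_t$ and $H_t$ are fixed. Define

$$\gamma=\frac1{16(R+1)},\qquad\eta=\frac{\gamma}{n^{10}},\qquad\Lambda=\big(2^{N+3}n^{2d}\big)^{1/T},\qquad\theta=\frac{\eta}{3\Lambda}.$$

We will apply Lemma 3 with $q,s\le n+1$. In this range, both $2d^3$ and $2qs^{3/2}d^3$ are at most $n^{10}$.

*Step 1: The cells are large.* Call a cell *large* if its probability is at least $2^{-N-3}$. There are at most $2^N$ final cells. Hence $P_R$, and with it every $P_t$, is large with probability at least $7/8$. Since $\operatorname{vol}\Omega\ge n^{-d}$, the factor in Proposition 3 is at most $\Lambda$ for a large cell.

*Step 2: Restricting to $\ker\pi_t$ rarely destroys the width.* Fix a large value of $P_t$ and a number $\delta>0$. We claim that

$$\mathbb P\big(\operatorname{wd}(K_tu)\ge\delta,\ \operatorname{wd}(H_tu)<\theta\delta\ \big|\ P_t\big)\le\gamma.\tag{5}$$

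By Proposition 3, there is a subspace $S\subset\mathbb R^{n+1}$ of dimension at most $k$, depending only on $P_t$ and $\delta$, such that

$$\operatorname{wd}(H_tu)<\theta\delta\quad\Longrightarrow\quad\operatorname{dist}(u,S)\le2\Lambda\theta\delta .$$

Let $g(Z)$ be the orthogonal projection of $u(Z)$ onto $S^\perp$. By Cramer's rule, its components are polynomials of degree at most $n$ divided by $\det W$. Let $S'$ be the projection of $S$ onto the first $n$ coordinates. By (4),

$$\|Dg(Z)E\|\ge\operatorname{dist}(W^{-1}Eu,S')\ge\tfrac23\operatorname{dist}(Eu,WS').$$

Since $\dim WS'\le k$, it follows that $\max_{E\in K_t}\|Dg(Z)E\|\ge\frac23\operatorname{wd}(K_tu)$. Lemma 3, with $a=2\Lambda\theta\delta$ and $b=2\delta/3$, bounds the probability in (5) by $3n^{10}\Lambda\theta=\gamma$.

*Step 3: The next cell inherits the width.* By Lemma 3, $Z+\eta K_t\subset P_t$ except with probability $\gamma$. If this inclusion holds and $t<R$, Lemma 1 gives $Z+\eta H_t\subset P_{t+1}$. Then $\eta H_t\subset K_{t+1}$, and so

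$$\operatorname{wd}(K_{t+1}u)\ge\eta\operatorname{wd}(H_tu).\tag{6}$$

*Step 4: Iteration.* The set $K_0$ contains $[0,e]$ whenever $\|e\|\le1$. Thus $K_0u$ contains the unit ball, and $\operatorname{wd}(K_0u)\ge1$. Apply (5) with $\delta=(\eta\theta)^t$ at stage $t$, followed by (6) if $t<R$. The exceptional events have total probability at most $1/8+2(R+1)\gamma=1/4$. Therefore

$$\mathbb P\big(\operatorname{wd}(H_Ru)\ge\delta_*\big)\ge\tfrac34,\qquad\delta_*=(\eta\theta)^{R+1}.\tag{7}$$

*Step 5: The output.* On a final cell, extend $\Phi$ affinely and put $g=x-\Phi$. Its components are polynomials of degree at most $n+1$ divided by $\det W$. For $E\in H_R$, the derivative of $\Phi$ in direction $E$ vanishes, so (4) gives $\|Dg(Z)E\|\ge\frac23\|Eu\|$. On the event in (7), we thus have $\max_{E\in K_R}\|Dg(Z)E\|\ge\frac23\delta_*$.

Apply Lemma 3 on each final cell. Together with (7) and the hypothesis, it yields

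$$\tfrac14\le\mathbb P\big(\|x-\Phi\|\le\varepsilon,\ \operatorname{wd}(H_Ru)\ge\delta_*\big)\le\frac{3n^{10}\varepsilon}{2\delta_*}.$$

Consequently,

$$L\le\log(6n^{10})+(R+1)\log(3\Lambda/\eta^2).$$

Here $R+1\le9\lambda+2$ and $\log(3\Lambda/\eta^2)=O(\lambda+\log n)$. This proves (1).

### B. Proof of (2)

Under $\mathbb P$, the variables $W$ and $y$ are independent, and $W$ has density at most $n^{n^2}$. The matrix $M=W^{-1}$ has entries in $[-2,2]$. The absolute Jacobian determinant of $M\mapsto M^{-1}$ is $|\det W|^{2n}\le(9/4)^{n^2}$. Hence

$$\text{the density of }M\text{ is at most }(9n/4)^{n^2}.\tag{8}$$

Consider an affine map $[W,y]\mapsto Gy+a(W)$. For fixed $W$, it is within $\varepsilon$ of $My$ with probability at most

$$\min\Big\{1,\frac{\varepsilon^n}{|\det(G-M)|}\Big\}\le\varepsilon^{n/2}|\det(G-M)|^{-1/2}.$$

The determinant is affine in each diagonal entry of $M$, and the product of these entries has coefficient $\pm1$. Integrate over them successively, using

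$$\int_{-2}^2|\alpha t+\beta|^{-1/2}\,dt\le6|\alpha|^{-1/2}.$$

This shows that the integral of $|\det(G-M)|^{-1/2}$ over $[-2,2]^{n^2}$ is at most $6^{n^2}$. By (8), one affine map is therefore accurate with probability at most $\varepsilon^{n/2}(14n)^{n^2}$. The network uses at most $2^N$ affine maps, so $1/2\le2^N\varepsilon^{n/2}(14n)^{n^2}$. This gives (2). ∎

## Appendix C: Proof of Theorem 2

If $n$ is bounded or $\lambda=N/n^2\ge\log n$, the assertion follows from (1). We therefore assume that $n$ is large and $\lambda<\log n$. In this appendix, set

$$k=\lfloor n/4\rfloor,\qquad T=\lfloor k^2/3\rfloor,\qquad R=\lceil N/T\rceil .$$

Then $T\ge cn^2$ and $(R+1)n\le T$. Define the stage-$t$ cells and their maps $\pi_t$ as in Appendix B.

Volumes in subspaces of $\mathbb R^{n\times n}$ are now taken with respect to the Euclidean norm $\sqrt n\,\|E\|_F$. In this norm, $K_0=\{E:\|E\|\le1/2\}$ lies in the ball of radius $n/2$. In every dimension, such a ball has volume at most $e^{\pi n^2/4}\le4^{n^2}$, because $\int e^{-\pi|z|^2}dz=1$.

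Brunn's theorem [22] states that, among parallel sections of an origin-symmetric convex body, the central section has the largest volume. Let $K\subset K_0$ be symmetric and convex, with positive volume in a subspace $V$. For every subspace $V'\subset V$, Fubini's theorem then gives

$$\operatorname{vol}_{V'}(K\cap V')\ge4^{-n^2}\operatorname{vol}_V(K).\tag{9}$$

A standard Gaussian $n\times n$ matrix has expected spectral norm at most $2\sqrt n$ [21] and density at most one. By Markov's inequality, $\{G:\|G\|\le4\sqrt n\}$ has ordinary volume at least $1/2$. In our normalization, this gives $\operatorname{vol}K_0\ge\frac12 8^{-n^2}\ge2^{-6n^2}$.

For $x\in\mathbb R^n$, define the linear map $\iota_x(E)=[E,Ex]$. The *residual* of $[W,y]$ at $x$ is $y-Wx$. For $t=0,\dots,R$, we construct a stage-$t$ cell $P_t$, a point $Z_t=\iota_{x_t}(W_t)$, a subspace $V_t\subset\mathbb R^{n\times n}$, a symmetric convex set $K_t\subset V_t\cap K_0$, and a number $\delta_t>0$, such that:

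- **(a)** $\operatorname{codim}V_t\le tn$ and $\operatorname{vol}_{V_t}K_t\ge2^{-6(t+1)n^2}$.
- **(b)** $Z_t+\iota_{x_t}(K_t)\subset P_t$.
- **(c)** For every subspace $S\subset\mathbb R^n$ of dimension at most $k$, some point of $P_t$ has a residual at $x_t$ that is orthogonal to $S$ and has length at least $\delta_t$.

At $t=0$, take $W_0=I$, $x_0=0$, $V_0=\mathbb R^{n\times n}$, and $\delta_0=1$. Suppose now that stage $t$ has been constructed.

*Step 1: Candidate solutions.* We choose $Z^1,\dots,Z^k\in P_t$ and $v_1,\dots,v_k\in\mathbb R^n$ successively. By (c), choose $Z^i$ whose residual $r_i$ at $x_t$ is orthogonal to $v_1,\dots,v_{i-1}$. By moving $Z^i$ toward $Z_t$, arrange that $\|r_i\|=\delta_t$. Define $W^i$, $x^i$, and $v_i$ by

$$\tfrac12(Z_t+Z^i)=\iota_{x^i}(W^i),\qquad v_i=x^i-x_t .$$

Convexity and (b) give

$$\iota_{x^i}(W^i)+\tfrac12\iota_{x_t}(K_t)\subset P_t.\tag{10}$$

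Since $r_i=2W^iv_i$ and $\|W^i-I\|\le1/2$, we have $\delta_t/3\le\|v_i\|\le\delta_t$ and $\langle v_i,r_i\rangle\ge\|v_i\|^2$. Thus $v_i$ is at distance at least $\delta_t/9$ from the span of its predecessors.

The singular values $\sigma_j$ of $A=[v_1,\dots,v_k]/\delta_t$ therefore satisfy $\prod_j\sigma_j\ge9^{-k}$ and $\sum_j\sigma_j^2\le k$. At least $k/2$ of them are at least $2^{-8}$. Otherwise, the inequality $\sigma\le e^{\sigma^2/2}$ would bound their product by $2^{-4k}e^{k/2}<9^{-k}$. Let $U$ be the span of the corresponding left singular vectors. Then $\dim U\ge k/2$, and

$$E|_{U^\perp}=0\quad\Longrightarrow\quad\|E\|_F\le2^8\|EA\|_F.\tag{11}$$

*Step 2: A candidate that resists the next block.* Put $H=\{E\in K_t:\pi_t\iota_{x_t}(E)=0\}$ and $\alpha_t=2^{-C_1(t+1)}$, where $C_1$ is a large absolute constant. We claim that some index $i$ has the following property:

$$\text{for every }S\text{ with }\dim S\le k,\text{ some }E\in H\text{ has }Ev_i\perp S\text{ and }\|Ev_i\|\ge\alpha_t\delta_t.\tag{12}$$

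Suppose not, and let $S_i$ witness the failure for each $i$. Consider the matrices $E\in V_t$ with

$$E|_{U^\perp}=0,\qquad\pi_t\iota_{x_t}(E)=0,\qquad Ev_i\perp S_i\ \ (1\le i\le k).$$

They form a space of dimension at least $nk/2-tn-T-k^2\ge k^2-2T\ge T$. Let $V'$ be a $T$-dimensional subspace of it. Every $E\in K_t\cap V'$ satisfies $\|EA\|_F\le\sqrt k\,\alpha_t$. By (11), $\sqrt n\,\|E\|_F\le2^8\alpha_t\cdot n/2$. Now (a) and (9) imply

$$2^{-6(t+1)n^2}\le16^{n^2}(2^8\alpha_t)^T .$$

Since $T\ge cn^2$, this is false for large $C_1$. Fix an index $i$ that satisfies (12).

*Step 3: The next stage, for $t<R$.* Set $x_{t+1}=x^i$ and $V_{t+1}=\{E\in V_t:Ev_i=0\}$. The maps $\iota_{x_t}$ and $\iota_{x_{t+1}}$ agree on $V_{t+1}$.

Partition the matrices $E\in\frac14(K_t\cap V_{t+1})$ according to the stage-$(t+1)$ cell of $\iota_{x^i}(W^i+E)$. By (10), all these points lie in $P_t$, so there are at most $2^T$ parts, each convex. Let $Q$ be a part of largest volume and $P_{t+1}$ its cell. By (9), $\operatorname{vol}Q\ge2^{-5n^2}\operatorname{vol}K_t$.

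Fubini's theorem and convexity give

$$\int_Q\operatorname{vol}\big(Q\cap(2F-Q)\big)\,dF=2^{-\dim V_{t+1}}(\operatorname{vol}Q)^2 .$$

Hence, for some $F\in Q$, the symmetric convex set $K_{t+1}=(Q-F)\cap(F-Q)\subset K_t$ has volume at least $2^{-n^2}\operatorname{vol}Q$. With $W_{t+1}=W^i+F$, properties (a) and (b) hold at stage $t+1$.

For $E\in H$, the point

$$Z_{t+1}+\tfrac14\iota_{x_t}(E)=\iota_{x^i}(W^i)+\iota_{x_t}(F+\tfrac14E)$$

lies in $P_t$ by (10). It differs from $Z_{t+1}$ by an element of $\ker\pi_t$, so it lies in $P_{t+1}$. Its residual at $x_{t+1}$ is $-Ev_i/4$. By (12), property (c) holds with $\delta_{t+1}=\alpha_t\delta_t/4$.

*Step 4: The output.* At $t=R$, carry out Steps 1 and 2, and take $E$ from (12) with $S=\{0\}$. By (10), the points

$$Z'=\iota_{x^i}(W^i),\qquad Z''=Z'+\tfrac12\iota_{x_R}(E)$$

lie in $P_R$. The network has the same output at both, since $\pi_R$ is its linear part on $P_R$. The residual of $Z''$ at $x(Z')=x^i$ is $-Ev_i/2$. Thus $\|x(Z')-x(Z'')\|\ge\alpha_R\delta_R/3$.

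At one of these two points, the error is at least $\alpha_R\delta_R/6\ge2^{-C(R+1)^2}$. Since $R+1=O(1+\lambda)$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

Multiplying $m$ real numbers separately by a $b$-bit integer takes order $mb$ operations. Mixing the numbers first reduces this to nearly $m+b$.

**Proposition 4.** Let $b\ge2$. A program of length $(m+b)2^{O(\sqrt{\log b})}$ computes $\xi w$ exactly from an integer $0\le\xi<2^b$ and a vector $w\in\mathbb R^m$. All its tests have integer arguments.

*Proof.* By splitting $w$ into $\lceil m/b\rceil$ blocks, it suffices to treat $m\le b$ with $b\,2^{O(\sqrt{\log b})}$ operations. Put

$$t=\lceil\sqrt{\log b}\,\rceil+1,\qquad q=\lceil(tb)^{1/(t-1)}\rceil,\qquad \mathcal A=\{0,\dots,q-1\}^t .$$

Then $q=2^{O(\sqrt{\log b})}$, $q^{t-1}\ge tb$, and $(2q)^t\le b\,2^{O(\sqrt{\log b})}$.

For $a\in\mathcal A$, let $\xi_a$ be the binary digit of $\xi$ in position $\sum_ja_jq^{j-1}$. In multi-index notation, define

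$$f(z)=\sum_{a\in\mathcal A}\xi_az^a,\qquad\zeta=(2,2^q,\dots,2^{q^{t-1}}).$$

Then $f(\zeta)=\xi$.

The total degree $|a|$ takes at most $tq$ values on $\mathcal A$. Some value $h$ is therefore shared by at least $q^{t-1}/t\ge b$ indices. Label the entries of $w$ by these indices, padding with zeros, and define

$$v(z)=\sum_{a\in\mathcal A,\ |a|=h}w_a(z-\zeta)^a .$$

Expand $fv$ about $\zeta$. Since $v$ is homogeneous of degree $h$ in $z-\zeta$, the part of $fv$ of degree $h$ is $f(\zeta)v$. Its coefficients are exactly the required products $\xi w_a$.

The polynomial $fv$ has degree less than $2q$ in each variable, so it is determined by its values on the grid $\{0,\dots,2q-1\}^t$. The program proceeds as follows.

1. Extract the digits of $\xi$, and evaluate $f$ and $v$ on the grid.
2. Multiply the two values at each grid point.
3. Convert these products to the Taylor coefficients of $fv$ at $\zeta$.

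Each evaluation or conversion is a fixed linear map, equal to a Kronecker product of $t$ matrices with at most $2q$ rows and columns. Applying the factors one at a time takes $O(t(2q)^{t+1})$ operations.

On the grid, $f$ takes nonnegative integer values of at most $q^t(2q)^{tq}$. By Lemma 2, each multiplication in step 2 takes $O(tq\log(2q))$ operations, and its tests have integer arguments. The total length is $b\,2^{O(\sqrt{\log b})}$. ∎

We now prove the theorem. Let $w_j$ be column $j$ of $W$. For $s\in\{0,\frac13,\frac23\}$, compute

$$\xi=\lfloor2^b(x_j+1)+s\rfloor,$$

which has at most $b+2$ bits. Then use Proposition 4 to compute $2^{-b}\xi w_j-w_j$. Each entry of this vector is within $2^{-b}$ of the corresponding entry of $x_jw_j$.

Convert the three programs to ReLU FNNs by Lemma 2 with $\eta=1/4$. A conversion can fail only if the fractional part of $2^b(x_j+1)+s$ lies in $(3/4,1)$. For each $x_j$, this happens for at most one $s$. The entrywise median of the three outputs is therefore always within $2^{-b}$ of $x_jw_j$.

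A median of three numbers is their sum minus their maximum and minimum, so it takes $O(1)$ ReLUs. Summing over $j$ gives an error of at most $n2^{-b}\le\varepsilon$ at the stated size. ∎

## Appendix E: Proof of Theorem 4

Put $\ell=\lceil\sqrt L\,\rceil\ge\log n$. We first construct a program that is accurate on all of $\Omega$.

*Step 1: Low-precision matrix products.* Let $A,B$ be $n\times n$ integer matrices with $O(\ell)$-bit entries. Fix a power of two $\beta=2^{O(\ell)}$ such that always $|(AB)_{ij}|<\beta/2$. Following the packing method of [18], compute

$$Y_k=\sum_jB_{kj}\beta^{j-1},\qquad X_i=\sum_kA_{ik}Y_k+\frac\beta2\sum_j\beta^{j-1}.$$

By Lemma 2, each product $A_{ik}Y_k$ takes $O(\ell)$ operations. The base-$\beta$ digits of $X_i$ are $(AB)_{ij}+\beta/2$, and extracting them takes $O(n\ell)$ operations for each $i$. Thus $O(n^2\ell)$ operations compute $AB$.

*Step 2: A preconditioner.* Consider the iteration

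$$E_0=I-W,\quad Q_0=I,\qquad E_{j+1}=E_j^2,\quad Q_{j+1}=Q_j+Q_jE_j .$$

It satisfies $I-WQ_j=E_j$, $\|E_j\|\le2^{-2^j}$, and $\|Q_j\|\le2$.

Run $J=\lceil\log(\ell+2)\rceil$ steps, rounding both matrices entrywise to multiples of $2^{-b}$ before each step. Let $e_j$ be the larger of the two spectral-norm errors after $j$ steps. As long as $e_j+n2^{-b}\le1$, we have $e_{j+1}\le5(e_j+n2^{-b})$. A suitable $b=O(\ell)$ therefore gives $e_j\le10^jn2^{-b}\le2^{-\ell-3}$ for all $j\le J$. The computed matrix $Q$ satisfies

$$\|I-WQ\|\le2^{-\ell-1},\qquad\|Q\|\le3 .$$

By Step 1, computing it takes $O(n^2\ell\log\ell)$ operations.

*Step 3: Refinement.* Set $r_0=y$ and $h_t=2^{-(t+1)\ell}/(6\sqrt n)$. With entrywise floors, compute

$$\hat r_t=h_t\lfloor r_t/h_t\rfloor,\qquad s_t=h_t\lfloor Q\hat r_t/h_t\rfloor,\qquad r_{t+1}=r_t-Ws_t .$$

The last formula uses the unrounded input $W$. We have

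$$r_{t+1}=(I-WQ)r_t+WQ(r_t-\hat r_t)+W(Q\hat r_t-s_t).$$

Both $\|W\|$ and $\|WQ\|$ are at most $3/2$. Hence $\|r_t\|\le2^{-t\ell}$ implies

$$\|r_{t+1}\|\le2^{-\ell-1}2^{-t\ell}+3\sqrt n\,h_t=2^{-(t+1)\ell},$$

and this bound holds for all $t$ by induction. After $R=\lceil(L+1)/\ell\rceil$ rounds,

$$\Big\|x(Z)-\sum_{t<R}s_t\Big\|=\|W^{-1}r_R\|\le\varepsilon .$$

The integer vectors $\hat r_t/h_t$ and $s_t/h_t$ have entries of modulus $O(\sqrt n\,2^\ell)$, and hence $O(\ell)$ bits. Apply Proposition 4 to each column of $Q$ and of $W$, using an offset for signs. One round then takes $(n^2+n\ell)2^{O(\sqrt{\log L})}$ operations. Since $R=O(\sqrt L)$, Lemma 2 gives the required ReLU-step FNN.

*Step 4: Removing the step neurons.* Use the program for accuracy $\varepsilon/2$. Convert it by item 2 of Lemma 2, and clip each output to $[-2,2]$. Clipping does not increase the error.

At each input, the program makes finitely many tests. The sets on which some test argument lies in $(-\eta,0)$ therefore decrease to the empty set as $\eta\downarrow0$, and their probabilities tend to zero. The error is at most $4\sqrt n$ on these sets and at most $\varepsilon/2$ elsewhere. For small $\eta$, the $L^p$ error is thus at most $\varepsilon$. The size bound does not depend on $\eta$. ∎

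## Appendix F: Proofs of the Corollaries and of Proposition 2

*Corollary 1.* The upper bounds are Theorem 4. If the $L^p$ error is at most $\varepsilon$, Markov's inequality shows that Theorem 1 applies with accuracy $2\varepsilon$. By (1), $\lambda+\log n\ge c\sqrt L$. When $L\ge C\log^2n$ with $C$ large enough, this gives $\lambda\ge c\sqrt L/2\ge\log n$. Then (2) gives $\lambda\ge c'L/n$. Together, these inequalities prove the lower bound. ∎

*Corollary 2.* For the product, apply Theorem 3 to $(W/2,y)$ with accuracy $\varepsilon/(2\sqrt n)$, and double the output. The two lower bounds follow from Corollary 1 and Theorem 2, respectively. ∎

*Proposition 2.* On each final cell of positive volume, the derivative of $\Phi$ with respect to the vector input is a constant matrix $G$. The corresponding derivative of the target is $W$ in item 1 and $W^{-1}$ in item 2. Almost everywhere on the cell, this matrix lies in the cube of side $2\varepsilon$ centered at $G$.

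In item 1, the cell therefore has relative volume at most $(\varepsilon/D)^{mn}$. In item 2, its probability is at most $(5n\varepsilon)^{n^2}$, by (8). At most $2^N$ cells cover the domain, which gives both bounds. ∎
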